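# Deciding whether a deterministic context-free language is a deterministic one-counter language

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that it is decidable whether the language of a given deterministic pushdown automaton is accepted by some deterministic one-counter automaton, and that such an automaton can be constructed when it exists. Both machines may use ε-moves. The algorithm rests on a characterization: a deterministic context-free language is a deterministic one-counter language if and only if the words of length at most $n$ define $O(n)$ residuals. The problem remains decidable when the one-counter automaton must be real-time and accept by final state. Our algorithms call the equivalence test for deterministic pushdown automata, and we claim no elementary bound on their running time.

## 1. Introduction

Positive results on learning and teaching deterministic languages usually restrict the use of the stack. Tajima [1] studies stack uniform simple deterministic grammars, in which the height of the stack is a weighted count of the letters read. The target languages in his examples, such as $\{a^ib^{i+1}\}$ and $\{a^ib^ic\}$, need nothing from the stack except this count. They are deterministic one-counter languages [2], a class which has learning algorithms of its own [3, 4, 5]. We therefore ask when a counter can replace the stack. For a stack uniform grammar the answer can be read off the reachable stacks (Example 18). A general deterministic pushdown automaton has no parameter vector, and exponentially many of its stacks may stand for one counter value.

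This is a subclass containment problem of the kind considered since Valiant's thesis [6]. Stearns [7] and Valiant [8] showed how to decide whether a deterministic language is regular. Oyamaguchi, Inagaki and Honda [9] gave a test for real-time strictness. The closest result is by Bárány, Löding and Serre [10], who decide whether a visibly pushdown language is accepted by a visibly counter automaton. In their setting the input letters prescribe the moves of both the stack and the counter. To our knowledge, the problem has remained open for unrestricted deterministic machines. Sénizergues's equivalence test [11] confirms a correct candidate, but does not tell us when to stop looking for one.

We solve this problem. We prove that a deterministic context-free language is a deterministic one-counter language exactly when its number of residuals grows at most linearly. In that case it has a one-counter automaton whose size is bounded by a computable function of the given pushdown automaton.

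Several tools come from earlier work. Deleting stack segments is the method of [7, 8], and the analysis of pumped configurations is close to that of Jančar and Šíma [12]. Our distance from a limit language resembles the independence level of Böhm, Göller and Jančar [13]. Lemma 7 combines the division ring method of Harju and Karhumäki [14] with Jacob's rank argument [15]. The main new step is Lemma 13, which converts a part of any long stack into counter increments and gives a computable meaning to "long".

## 2. Preliminaries

The empty word is $\varepsilon$. The *residual* of a language $L$ by a word $x$ is $x^{-1}L=\{y\mid xy\in L\}$, and we put

$$\mathrm{res}_L(n)=|\{x^{-1}L\mid |x|\le n\}|.$$

For languages $X$ and $Y$, let $\delta(X,Y)$ be the length of a shortest word in their symmetric difference, with $\delta(X,X)=\infty$. A sequence $X_k$ *converges* to $X$ if $\delta(X_k,X)\to\infty$. The minimum of an empty set is $\infty$.

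A *deterministic one-counter automaton* (DOCA for short) has a finite control and a nonnegative counter. A move may test the counter for zero, reads a letter or $\varepsilon$, and changes the counter by at most one. When an ε-move is possible, no other move is. Acceptance is by final state. A DOCA is *real-time* if it has no ε-moves.

We use the following known results.

**Theorem 1 (Sénizergues [11])** Language equivalence of deterministic pushdown automata (DPDAs for short) is decidable.

**Theorem 2 (Simon [16])** Let $h$ be a morphism from $\Gamma^*$ to a finite monoid $H$. Every nonempty word is the sequence of leaves of an ordered tree of height at most $9|H|$ with the following property. Each internal node has at least two children, and if it has more than two, the words below its children have the same idempotent image under $h$.

**Theorem 3 (Malcev, Neumann [17]; see also [14])** The ring of formal power series over $\mathbb Q$ in finitely many noncommuting variables embeds in a division ring.

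Let $L\subseteq\Sigma^*$ be given by a DPDA, and let $\dashv$ be a new letter. By a standard construction (see [18]) we obtain a DPDA $M$ which accepts $L{\dashv}$ by empty stack and whose ε-moves only pop. We fix $M$, with state set $Q$ and stack alphabet $\Gamma$. Its rules have the forms $pX\xrightarrow{a}q\alpha$ and $pX\xrightarrow{\varepsilon}q$.

A configuration is written $q\gamma$, with the top of the stack on the left, and $L(q\gamma)$ is the language accepted from it. If $x$ leads from the initial configuration to $c$, then $c$ is *reachable* and $L(c)=x^{-1}(L{\dashv})$. Note that $\mathrm{res}_{L\dashv}(n)\le \mathrm{res}_L(n)+2$.

For $q,r\in Q$ and $\alpha\in\Gamma^*$, let $W(q\alpha,r)$ be the set of words that lead from $q\alpha$ to the state $r$ with empty stack. Let $d(q\alpha,r)$ be the length of a shortest such word, and put

$$\mathrm{pop}(q\alpha)=\{r\mid W(q\alpha,r)\ne\emptyset\}.$$

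We can compute an integer $\kappa\ge2$ with the following properties.

- Every rule writes at most $\kappa$ stack symbols.
- $d(q\alpha,r)\le\kappa|\alpha|$ for every $r\in\mathrm{pop}(q\alpha)$.
- Every reachable $q\gamma$ is reached by a word of length at most $\kappa(|\gamma|+1)$.

For the last two properties, split a run into stages, each of which erases one symbol or lays down at least one symbol of the final stack. There are finitely many kinds of stages, and each can be replaced by a shortest one of its kind.

The reachable configurations form an effectively regular set [19]. Hence we can compute a morphism $h:\Gamma^*\to H$ to a finite monoid such that $h(\alpha)$ determines, for all $q$ and $r$:

- the set $\mathrm{pop}(q\alpha)$;
- whether $\varepsilon\in W(q\alpha,r)$;
- whether $q\alpha$ is reachable.

A stack word $\rho$ is *idempotent* if $\rho\neq\varepsilon$ and $h(\rho\rho)=h(\rho)$. For such a word,

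$$\varepsilon\in W(q\rho,r)\quad\Longrightarrow\quad\varepsilon\in W(r\rho,r). \tag{1}$$

Indeed, $\varepsilon\in W(q\rho\rho,r)$, and by determinism this run is in state $r$ after the first copy of $\rho$.

For a family of languages $X=(X_r)_{r\in Q}$, put $q\alpha\cdot X=\bigcup_r W(q\alpha,r)X_r$. Thus $L(q\alpha\gamma)=q\alpha\cdot(L(r\gamma))_{r\in Q}$.

**Lemma 4** For all families $X$ and $Y$,

$$\delta(q\alpha\cdot X,\ q\alpha\cdot Y)=\min_{r\in\mathrm{pop}(q\alpha)}\bigl(d(q\alpha,r)+\delta(X_r,Y_r)\bigr).$$

**Proof:** By determinism, the sets $W(q\alpha,r)$ are disjoint and their union is prefix-free. So a word separates the two languages exactly when it is $yz$, where $y\in W(q\alpha,r)$ for some $r$ and $z$ separates $X_r$ from $Y_r$. ∎

**Lemma 5** If $\rho$ is idempotent and $l\ge k$, then $\delta(L(q\alpha\rho^k\gamma),L(q\alpha\rho^l\gamma))\ge k$. In particular, $L(q\alpha\rho^k\gamma)$ converges as $k\to\infty$.

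**Proof:** Suppose $d(q\alpha\rho^k,r)<k$. A shortest run then erases some copy of $\rho$ without reading. By (1), it erases all later copies without reading, in the same state. This state is $r$, and $\varepsilon\in W(r\rho,r)$. Hence $L(r\gamma)=L(r\rho^{l-k}\gamma)$. Now apply Lemma 4 to $q\alpha\rho^k$. ∎

## 3. Rays of residuals

We first find stack segments that can serve as the unit of a counter.

**Definition 6** A *base* is a pair $(\tau,\beta)$ of stack words such that $\tau$ is idempotent, $h(\tau\beta)=h(\beta)$, and the following holds for all $q\alpha$ and $q'\alpha'$.

- If $L(q\alpha\tau^k\beta)=L(q'\alpha'\tau^k\beta)$ for $|Q|$ consecutive values of $k\ge0$, then this equality holds for all $k\ge0$.

**Lemma 7** We can compute $K_0$ such that every stack word of length at least $K_0$ has a suffix $\tau\beta$, where $(\tau,\beta)$ is a base and $|\tau\beta|\le K_0$.

**Proof:** Identify each language with its characteristic series, and regard the series as elements of a division ring $D$ by Theorem 3. Let $\mu(\alpha)$ be the $Q\times Q$ matrix with entries $W(q\alpha,r)$. By determinism, $\mu(\alpha\gamma)=\mu(\alpha)\mu(\gamma)$ and $L(q\gamma)=(\mu(\gamma)\mathbf 1)_q$, where $\mathbf 1$ is the all-one column. Columns form a right vector space over $D$.

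By Ramsey's theorem, choose $m$ such that every colouring of the pairs of $\{0,\dots,m\}$ by $H$ has a monochromatic triangle. Put

$$\ell_0=1,\qquad \ell_{i+1}=\ell_i\,(m|\Gamma|^{\ell_i}+1),\qquad K_0=\ell_{|Q|+1}.$$

Let $u_{|Q|+1}$ be the suffix of length $K_0$ of the given word. For $i=|Q|,\dots,0$, choose a word $u_i$ of length $\ell_i$ which has $m+1$ disjoint occurrences in $u_{i+1}$.

The $|Q|+2$ ranks of the matrices $\mu(u_i)$ are nonincreasing and lie between $0$ and $|Q|$. So $\mu(u_i)$ and $\mu(u_{i+1})$ have equal rank for some $i$. Write $u=u_i$. Every factor of $u_{i+1}$ that contains $u$ has this rank too.

The word $u_{i+1}$ has a factor $\rho_1\cdots\rho_m u$ in which every $\rho_j$ begins with $u$. Let $V$ be the column space of $\mu(u)$. Then $\mu(\rho_j)V$ is the column space of $\mu(\rho_ju)$. It is contained in $V$ and has the same dimension. Thus every $\mu(\rho_j)$ acts bijectively on $V$.

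Colour the pair $j<j'$ by $h(\rho_{j+1}\cdots\rho_{j'})$. A monochromatic triangle gives adjacent products $\tau$ and $\tau'$ of the $\rho_j$ with the same idempotent image. Let $\beta$ be the part of the given word after $\tau$. Since $\beta$ begins with $\tau'$, we have $h(\tau\beta)=h(\beta)$ and $b=\mu(\beta)\mathbf 1\in V$.

Put $T=\mu(\tau)$, and let $V'\subseteq V$ be the span of all $T^kb$. It is spanned by $b,Tb,\dots,T^{|Q|-1}b$. As $T$ is injective on $V'$, we have $TV'=V'$. Hence any $|Q|$ consecutive vectors $T^kb$ span $V'$. The map $x\mapsto(\mu(\alpha)x)_q-(\mu(\alpha')x)_{q'}$ is right linear, so if it vanishes on these vectors, it vanishes on all $T^kb$. ∎

**Definition 8** Fix a base $(\tau,\beta)$. For a *head* $q\alpha\in Q\Gamma^*$, let $\langle q\alpha\rangle$ be the sequence $k\mapsto L(q\alpha\tau^k\beta)$. We identify sequences that agree for all large $k$. Shifts and residuals of a sequence $g$ are defined by

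$$(\sigma^sg)(k)=g(k+s)\quad(s\in\mathbb Z),\qquad (y^{-1}g)(k)=y^{-1}g(k).$$

A *ray* is a sequence $\sigma^s\langle q\alpha\rangle$. By Lemma 5, a ray $g$ has a limit $g(\infty)$, and we put

$$\nu_g(k)=\delta(g(k),g(\infty)).$$

A ray is *proper* if it is not eventually constant. A head $q\alpha$ is *admissible* if $q\alpha\beta$ is reachable and $\langle q\alpha\rangle$ is proper.

Shifts commute with residuals. We shall also use the following properties.

**(R1)** $\langle q\alpha\gamma\rangle=\sigma^s\langle q\alpha\gamma'\rangle$ holds if and only if $\langle r\gamma\rangle=\sigma^s\langle r\gamma'\rangle$ for all $r\in\mathrm{pop}(q\alpha)$. This follows from Lemma 4.

**(R2)** By Lemmas 5 and 4, we have $\nu_{\langle q\alpha\rangle}(k)\ge k$ and

$$\nu_{\langle q\alpha\gamma\rangle}(k)=\min_{r\in\mathrm{pop}(q\alpha)}\bigl(d(q\alpha,r)+\nu_{\langle r\gamma\rangle}(k)\bigr).$$

**(R3)** For large $k$, the value $\nu_g(k)$ is finite if $g$ is proper and infinite otherwise. Indeed,

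$$\nu_{\langle q\alpha\rangle}(k)=\min_{r\in\mathrm{pop}(q\alpha\tau^k)}\bigl(d(q\alpha\tau^k,r)+\nu_{\langle r\rangle}(0)\bigr), \tag{2}$$

and the index set is the same for all $k\ge1$. By (R2), $\langle q\alpha\gamma\rangle$ is proper exactly when $\langle r\gamma\rangle$ is proper for some $r\in\mathrm{pop}(q\alpha)$. So properness of $\langle q\alpha\rangle$ and admissibility of $q\alpha$ depend only on $q$ and $h(\alpha)$.

**(R4)** If $g$ is proper and $s\ne0$, then $\sigma^sg\ne g$. This holds because a convergent, eventually periodic sequence is eventually constant.

**(R5)** If $\langle q\alpha\rangle=\sigma^s\langle q'\alpha'\rangle$ and $s\ge0$, then $L(q\alpha\tau^k\beta)=L(q'\alpha'\tau^{k+s}\beta)$ for *every* $k\ge0$. This follows from Definition 6. In particular, if $\langle q\alpha\rangle$ is not proper, then $L(q\alpha\tau^k\beta)$ is the same for all $k\ge0$.

**Example 9** Consider the simple deterministic grammar with rules

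$$S\to aSA,\quad S\to bSB,\quad S\to c,\quad A\to d,\quad B\to dA.$$

We regard it as a one-state DPDA and omit the state and the end marker. All stacks in $S\{A,B\}^*$ are reachable. Take $\tau=\beta=A$. If $\alpha$ consists of $i$ symbols $A$ and $j$ symbols $B$, then $\langle S\alpha\rangle=\sigma^{i+2j}\langle S\rangle$. So these rays are all shifts of one ray, and the amount of the shift is the counter.

**Lemma 10** For each base there are an integer $c$ and a finite set $\Lambda$ of rationals, all at least $1$, with the following property. Every proper ray has a shift $g$ such that, for some $\lambda\in\Lambda$, we have $|\nu_g(k)-\lambda k|\le c$ for all large $k$.

**Proof:** Consider the graph on $Q$ with an edge of weight $d(p\tau,p')$ whenever $p'\in\mathrm{pop}(p\tau)$. Its edge relation is transitive, because $\tau$ is idempotent. By (2), $\nu_{\langle r\rangle}(k)$ is the least cost of a walk of $k$ edges from $r$, where ending in $p$ costs an additional $\nu_{\langle p\rangle}(0)$.

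Suppose $\langle r\rangle$ is proper. Let $\lambda_r$ be the least mean weight of a cycle that is reachable from $r$ and from which a vertex of finite end cost is reachable. Removing cycles from a walk shows that $\nu_{\langle r\rangle}(k)\ge\lambda_r(k-|Q|)$. Conversely, by transitivity we can enter an optimal cycle by one edge, follow it for $k-2$ edges, and leave it by one edge. Hence $\nu_{\langle r\rangle}(k)=\lambda_rk+O(1)$, and $\lambda_r\ge1$ by (R2). Let $\Lambda$ be the set of these $\lambda_r$.

Now let $\langle q\alpha\rangle$ be proper, and apply (R2) with $\gamma=\varepsilon$. For large $k$, the minimum is attained at a state $r\in\mathrm{pop}(q\alpha)$ whose slope $\lambda_r$ has the least value $\lambda$. Let $d_0$ be the least $d(q\alpha,r)$ among these states. Then $\nu_{\langle q\alpha\rangle}(k)$ eventually differs from $\lambda k+d_0$ by at most a constant that depends only on the base. Shift by $-\lfloor d_0/\lambda\rfloor$. ∎

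**Lemma 11** Suppose $\liminf_n \mathrm{res}_L(n)/n<\infty$. Then, for each base, the rays of admissible heads fall into finitely many classes under shifts.

**Proof:** Choose $C$ such that $\mathrm{res}_{L\dashv}(n)\le Cn$ for infinitely many $n$. Take distinct rays $g_i=\sigma^{s_i}\langle q_i\alpha_i\rangle$, for $1\le i\le N$, which have admissible heads and satisfy the estimate of Lemma 10 with the same $\lambda$. It suffices to bound $N$.

For large $k$, each $g_i(k)$ is a residual of $L{\dashv}$ by a word of length at most $2\kappa|\tau|k$. Suppose that $g_i(k)=g_j(k')$ with $k$ and $k'$ large. Then $g_i$ and $g_j$ have the same limit, so $\nu_{g_i}(k)=\nu_{g_j}(k')$, and therefore $|k-k'|\le2c$.

Choose a sufficiently large $n$ with $\mathrm{res}_{L\dashv}(n)\le Cn$. Put $m=\lfloor n/(4\kappa|\tau|)\rfloor$ and $A_k=\{g_1(k),\dots,g_N(k)\}$. The preceding paragraph gives

$$\sum_{m\le k<2m}|A_k|\le(2c+1)\,Cn\le C'm,$$

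where $C'=8\kappa|\tau|(2c+1)C$ does not depend on $N$.

Hence there are $|Q|$ consecutive values of $k$ for which $|A_k|\le2|Q|C'$. No two of the rays agree at all these values. To see this, put $s=\min_i s_i$ and apply Definition 6 to the heads $q_i\alpha_i\tau^{s_i-s}$. Thus $N\le(2|Q|C')^{|Q|}$. ∎

## 4. Shortening the head of a ray

The bound in Lemma 11 depends on the unknown constant $C$. In this section we obtain a bound that depends only on $M$.

**Lemma 12** Given a computable function $F\ge2$, we can compute $K$ with the following property. For every stack word longer than $K$ there is an $\ell$ such that some factor of the word consists of more than $F(\ell)$ nonempty blocks, all of length at most $\ell$ and with the same idempotent image.

**Proof:** Put $\ell_0=1$, $\ell_{j+1}=\ell_jF(\ell_j)$ and $K=\ell_{9|H|}$. Suppose a word has no such factor. By induction on $j$, a node of height at most $j$ in the tree of Theorem 2 has at most $\ell_j$ leaves. So the word has length at most $K$. ∎

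**Lemma 13** From $M$ we can compute $K$ such that the following holds. Let $(\tau,\beta)$ be a base with $|\tau|\le K_0$, for which the rays of admissible heads fall into finitely many classes under shifts. Then for every admissible head $q\alpha$ with $|\alpha|>K$, there are an admissible head $q\alpha'$ and an integer $s$ such that

$$|\alpha'|<|\alpha|,\qquad 0\le s\le\kappa|\alpha|,\qquad \langle q\alpha\rangle=\sigma^s\langle q\alpha'\rangle.$$

**Proof:** Put

$$B_0(\ell)=K_0+\kappa^2\ell,\qquad B(\ell)=B_0(\ell)+\kappa^3\ell\,(B_0(\ell)+\ell).$$

Let $E(\ell)$ be the number of heads with at most $B(\ell)$ stack symbols. Take $K$ from Lemma 12 for $F(\ell)=(|\Gamma|+1)^\ell E(\ell)^{|Q|}+2$. Then we can write

$$\alpha=\alpha_0\rho_1\cdots\rho_m\alpha_1,\qquad m>(|\Gamma|+1)^\ell E(\ell)^{|Q|}.$$

Here the blocks $\rho_i$ have length at most $\ell$ and a common idempotent image $e$. The word $\alpha_0$ ends with a further block of image $e$, and $\alpha_1$ begins with one.

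Put $\gamma_i=\rho_{i+1}\cdots\rho_m\alpha_1$ for $0\le i\le m$. All these words have the image $h(\alpha_1)$. Let $U=\mathrm{pop}(q\alpha_0)$. Write $r\to r'$ if $r'\in\mathrm{pop}(r\rho)$ for words $\rho$ of image $e$. This relation is transitive, and the set of successors of $U$ is exactly $U$.

Call $r\in U$ *looping* if $r\to r$. Following predecessors in $U$ until a state repeats shows that every state of $U$ is a successor of a looping state.

Call $r\in U$ *active* if $\langle r\alpha_1\rangle$ is proper. By (R3), $\alpha_1$ may be replaced here by any word with the same image. It also follows from (R3) that some state is active, and that successors of inactive states are inactive. In particular, some looping state is active.

It is enough to find $i<j$ and $s\in\mathbb Z$ such that

$$\langle r\gamma_i\rangle=\sigma^s\langle r\gamma_j\rangle\qquad\text{for all }r\in U. \tag{3}$$

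Indeed, put $\alpha'=\alpha_0\rho_1\cdots\rho_i\gamma_j$. Then $h(\alpha')=h(\alpha)$, so $q\alpha'$ is admissible, and (R1) gives $\langle q\alpha\rangle=\sigma^s\langle q\alpha'\rangle$. To bound $s$, let $\varphi(k)=\min_{r\in U}\nu_{\langle r\gamma_j\rangle}(k)$. By (3), (R2) and (R3), for large $k$ we have

$$k\le\varphi(k)\le\varphi(k+s)\le\varphi(k)+\kappa|\alpha|<\infty.$$

If $s<0$, then $\varphi$ would be bounded on an arithmetic progression, which is impossible. Iterating the upper bound gives $k+ts\le\varphi(k)+t\kappa|\alpha|$ for all $t\ge 0$, so $s\le\kappa|\alpha|$.

We obtain (3) in three steps.

*Step 1. Some power of each segment acts as a shift.*

Let $i<j$ and $\rho=\rho_{i+1}\cdots\rho_j$. All heads $q\alpha_0\rho^t\gamma_j$ are admissible. By hypothesis, the rays for two exponents $t$ and $t+p$, with $p\ge1$, differ by a shift $\sigma^n$. Since $\mathrm{pop}(q\alpha_0\rho^t)=U$, (R1) gives $\langle r\rho^p\gamma_j\rangle=\sigma^n\langle r\gamma_j\rangle$ for all $r\in U$. Applying (R1) repeatedly, we obtain

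$$\langle r\rho^{tp}\gamma_j\rangle=\sigma^{tn}\langle r\gamma_j\rangle\qquad(r\in U,\ t\ge0). \tag{4}$$

The integers $p$ and $n$ depend on $i$ and $j$, but not on $r$.

Suppose that $n=0$ or that $r$ is inactive. Then the shift in (4) has no effect, either for $r$ or for its successors. So for all $t$,

$$\langle r\rho^{tp}\gamma_j\rangle=\langle r\gamma_j\rangle,\qquad \langle r\rho^{tp+1}\gamma_j\rangle=\langle r\rho\gamma_j\rangle.$$

By (R5) these equalities hold at every $k$. For fixed $k$, the sequence $t\mapsto L(r\rho^t\gamma_j\tau^k\beta)$ therefore takes each of its first two values infinitely often. It converges by Lemma 5, so these two values are equal. Hence

$$\langle r\gamma_i\rangle=\langle r\gamma_j\rangle\qquad\text{if $n=0$ or $r$ is inactive.} \tag{5}$$

If $n=0$ for some pair $i<j$, we have (3) with $s=0$. From now on, assume that $n\ne0$ for every pair. By (4) and (R4), no active state $r$ satisfies $\varepsilon\in W(r\rho,r)$ for words $\rho$ of image $e$. Together with (1), this has the following consequence.

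(∗) A run that starts in a state of $U$, erases $t$ blocks of image $e$ and ends in an active state reads at least $t$ letters.

*Step 2. If $r$ is active and looping, then every $\langle r\gamma_i\rangle$ is a shift of the ray of a head with at most $B(\ell)$ stack symbols.*

The idea is to feed $M$ the words that erase the blocks, and to show that they erase copies of $\tau$ at a steady rate.

Choose $v_i\in W(r\rho_i,r)$ with $|v_i|\le\kappa\ell$. These words are nonempty by (∗). Extend the sequences $\rho_i$ and $v_i$ periodically with period $m$, and put

$$g_t=(v_1\cdots v_t)^{-1}\langle r\gamma_0\rangle\qquad(t\ge0).$$

Let $p$ and $n$ belong to the pair $(0,m)$. For an integer $z\ge0$, put $N=(zp+1)m$. By (4) and (R1), we have $\sigma^{zn}\langle r\gamma_0\rangle=\langle r\rho_1\cdots\rho_N\alpha_1\rangle$. Taking residuals gives

$$\sigma^{zn}g_t=\langle r\rho_{t+1}\cdots\rho_N\alpha_1\rangle\qquad(t\le N). \tag{6}$$

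Thus every $g_t$ is a proper ray. Taking $t=zpm+i$ shows that $\langle r\gamma_i\rangle$ is a shift of $g_t$ for arbitrarily large $t$.

Let $t\le t'$. Choose $z$ with $N>t'$, and put

$$\gamma=\rho_{t'+2}\cdots\rho_N\alpha_1,\qquad \psi(k)=\min_{r\to r'}\nu_{\langle r'\gamma\rangle}(k).$$

For large $k$, only active states $r'$ contribute finite values to this minimum. By (R2), the function $\nu$ of $\langle r\rho_{t'+1}\gamma\rangle$ is at most $\psi+\kappa\ell$. By (R2) and (∗), that of $\langle r\rho_{t+1}\cdots\rho_{t'+1}\gamma\rangle$ is at least $\psi+t'-t$. So (6) gives, for large $k$,

$$\nu_{g_t}(k)\ge\nu_{g_{t'}}(k)+(t'-t)-\kappa\ell. \tag{7}$$

Now run $M$ from $r\gamma_0\tau^k\beta$ on $v_1\cdots v_t$, with $k$ large, and stop just after the last letter. Since $g_t$ is proper, the run is not blocked. It also never erases a whole copy of $\tau$ without reading. Otherwise it would erase all remaining copies by (1), and $g_t$ would be constant.

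Call a copy of $\tau$ *opened* once a move has been applied to its first symbol. At most one copy is opened per letter. So the run ends in $q_t\eta_t\tau^{k-o_t}\beta$, where $o_t$ is the number of opened copies and $q_t,\eta_t,o_t$ do not depend on $k$. We have

$$g_t=\sigma^{-o_t}\langle q_t\eta_t\rangle.$$

Reading one word $v_t$ adds at most $\kappa^2\ell$ stack symbols. In particular, $o_t>o_{t-1}$ implies $|\eta_t|\le B_0(\ell)$.

Suppose $o_t=o_{t'}$ with $t\le t'$. Then $q_t\eta_t$ leads to $q_{t'}\eta_{t'}$, so $\mathrm{pop}(q_{t'}\eta_{t'})\subseteq\mathrm{pop}(q_t\eta_t)$. By (R2), we have $\nu_{g_t}(k)\le\nu_{g_{t'}}(k)+\kappa|\eta_t|$ for large $k$. These values are finite, and comparison with (7) yields

$$t'-t\le\kappa(|\eta_t|+\ell).$$

It follows that $o_t$ increases infinitely often. For large $t'$, let $t\le t'$ be the last index with $o_t>o_{t-1}$. Then $t'-t\le\kappa(B_0(\ell)+\ell)$, and so

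$$|\eta_{t'}|\le B_0(\ell)+\kappa^2\ell\,(t'-t)\le B(\ell).$$

This proves Step 2.

*Step 3. Two positions differ by a common shift.*

Label each $i\in\{0,\dots,m-1\}$ by the word $\rho_{i+1}$, together with the shift classes of $\langle r\gamma_i\rangle$ for all active looping $r$. By Step 2 there are at most $(|\Gamma|+1)^\ell E(\ell)^{|Q|}$ labels. So two indices $i<j$ have the same label. Let $\rho$, $p$ and $n$ belong to this pair as in Step 1.

Let $r$ be active and looping. Put $g=\langle r\gamma_j\rangle$ and write $\langle r\gamma_i\rangle=\sigma^{s_r}g$. For $v\in W(r\rho,r)$ we have $v^{-1}\sigma^{s_r}g=g$, and hence $(v^p)^{-1}g=\sigma^{-ps_r}g$. On the other hand, (4) gives $(v^p)^{-1}g=\sigma^{-n}g$. By (R4), $s_r=n/p$.

So all $s_r$ equal one integer $s$. For inactive $r$, the equality $\langle r\gamma_i\rangle=\sigma^s\langle r\gamma_j\rangle$ also holds, by (5) and because these rays are constant. Thus it holds for all looping $r$.

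Finally, $\gamma_i$ and $\gamma_j$ begin with the same block, and every state of $U$ is a successor of a looping state. By (R1), we have $\langle r'\gamma_{i+1}\rangle=\sigma^s\langle r'\gamma_{j+1}\rangle$ for all $r'\in U$. This is (3) for the pair $(i+1,j+1)$. ∎

## 5. Decidability

Let $K_0$ and $K$ be as in Lemmas 7 and 13. A *normal form* is a configuration of one of two kinds:

- a *short* configuration, that is, a reachable one with fewer than $K_0$ stack symbols;
- a configuration $q\alpha\tau^k\beta$ with $k\ge0$, where $(\tau,\beta)$ is a base, $|\tau\beta|\le K_0$, the head $q\alpha$ is admissible, and $|\alpha|\le K$.

We store $k$ in a counter and everything else in a finite control. For a short configuration the counter is $0$.

**Lemma 14** Suppose $\liminf_n\mathrm{res}_L(n)/n<\infty$. Every reachable configuration with at most $n$ stack symbols has the same language as a normal form whose counter is at most $1+\kappa n^2$.

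**Proof:** Take a reachable configuration with the same language and a shortest stack. If it is not short, write it as $q\alpha\tau\beta$ by Lemma 7. The configuration $q\alpha\beta$ is reachable too. If $\langle q\alpha\rangle$ were not proper, (R5) would give $L(q\alpha\beta)=L(q\alpha\tau\beta)$, contrary to minimality. So $q\alpha$ is admissible.

By Lemma 11 we may apply Lemma 13. After at most $n$ applications we have $\langle q\alpha\rangle=\sigma^s\langle q\alpha'\rangle$ with $|\alpha'|\le K$ and $0\le s\le\kappa n^2$. By (R5), $L(q\alpha\tau\beta)=L(q\alpha'\tau^{1+s}\beta)$. ∎

**Theorem 15** There is a computable function $f$ such that the following are equivalent for every deterministic context-free language $L$, with $M$ as in Section 2.

1. $L$ is accepted by a DOCA.
2. $\mathrm{res}_L(n)=O(n)$.
3. $\liminf_n\mathrm{res}_L(n)/n<\infty$.
4. $L$ is accepted by a DOCA with at most $f(M)$ states.

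**Proof:** The implications (2) ⇒ (3) and (4) ⇒ (1) are immediate.

Assume (1). A terminating sequence of ε-moves raises the counter by at most a constant. Otherwise some state would repeat at a larger counter value, with the counter positive in between, and the sequence would continue forever. So the counter is $O(n)$ after at most $n$ letters. A nonempty residual is determined by the configuration just after the last letter. This gives (2).

Assume (3). We describe a machine which, after reading $x$, holds a normal form $c$ with $L(c)=x^{-1}(L{\dashv})$. It may instead be in a rejecting sink, if this residual is empty. One step is shown in Fig. 1. To *run $M$ on $a$* means to make the pending ε-moves, read $a$, and stop. The instruction load($c'$) installs a normal form for $c'$, chosen in advance by Lemma 14.

```
Procedure step
INPUT: a normal form c with counter k, and a letter a ∈ Σ
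begin
  if k = 0 then
     run M on a from c, and let c' be the result;
     load(c');
  else                                (c is qατ^kβ)
     run M on a from qατ, and let q'α' be the result;
     if ⟨q'α'⟩ is proper then
        take ⟨q'α'⟩ = σ^s⟨q'α''⟩ with |α''| ≤ K and s ≥ 0;
        control := (q', α'', τ, β);  k := k − 1 + s;
     else
        k := 0;                       (reset)
        load(q'α'β);
     fi
  fi
end.            (If M is blocked, enter the rejecting sink.)
```

**Fig. 1** One step of the counter machine

The case $k=0$ is clearly correct. Let $k\ge1$. Since $\langle q\alpha\rangle$ is proper, implication (1) of Section 2 shows that $M$ cannot erase $\alpha\tau$ before reading $a$. So, unless $M$ is blocked, its next configuration is $q'\alpha'\tau^{k-1}\beta$. This configuration is reachable, and hence so is $q'\alpha'\beta$.

If $\langle q'\alpha'\rangle$ is proper, repeated use of Lemma 13 supplies an admissible $q'\alpha''$ and a shift $s$, neither of which depends on $k$. By (R5), both this update and the reset preserve the language, for every $k\ge1$.

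The machine should accept exactly when ${\dashv}\in L(c)$. By Lemma 5, this depends only on the control and on $\min(k,2)$.

Put $n_1=K+2K_0+\kappa$. Every head that is shortened and every configuration that is loaded has at most $n_1$ stack symbols. So all constants added to the counter are at most $1+\kappa n_1^2$. The number of control values is also bounded by a computable function of $M$. A DOCA performs the additions, resets and acceptance tests by ε-moves, with a computably bounded number of extra states. This gives (4). ∎

**Theorem 16** It is decidable whether the language of a given DPDA is accepted by a DOCA. If it is, a DOCA with the least number of states can be constructed.

**Proof:** Compute $M$ and $f(M)$. Up to renaming, there are finitely many DOCAs over $\Sigma$ with at most $f(M)$ states. Test them against the given DPDA in order of size, using Theorem 1. By Theorem 15, if none of them is equivalent to it, then no DOCA is. ∎

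This algorithm uses only the size bound. It never has to determine which pairs are bases or which rays are proper.

**Theorem 17** It is decidable whether the language of a given DPDA is accepted by a real-time DOCA.

**Proof:** Suppose a real-time DOCA $C$ accepts $L$. We show that $L$ then has one of computably bounded size. The search in Theorem 16 will then apply.

Consider a reset in Fig. 1. It comes from an admissible head $q\alpha$ and a letter $a$ such that

$$X=a^{-1}L(q\alpha\tau^k\beta)$$

is the same for all $k\ge1$. We claim that $X$ is regular, and we may assume that it is nonempty.

A proper ray takes infinitely many values. So $C$ reaches arbitrarily large counter values on the words leading $M$ to the configurations $q\alpha\tau^k\beta$. Since $C$ is real-time, the values are still arbitrarily large after $a$. Hence $X=Y{\dashv}$, where $Y$ is accepted by $C$ from one state $p$ with infinitely many counter values $n$.

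Starting from the value $n$, the counter stays positive on every word shorter than $n$. Therefore $Y$ is accepted from $p$ by the finite automaton which always uses the moves of $C$ for a positive counter. This proves the claim.

The language $X$ is that of a configuration with at most $n_1$ stack symbols. By [7, 8], a regular language accepted by a DPDA has a deterministic finite automaton whose size is bounded by a computable function of the size of the DPDA. Replace each reset by a jump to such an automaton for $Y$.

Each remaining step changes $k$ by an amount between $-1$ and a computable $b\ge2$. Represent $k$ as $k'+bj$, with $j$ in the counter and $k'$ in the control. Keep $0\le k'<2b$, and keep $k'\ge b$ whenever $j>0$. One counter move per letter maintains these conditions, and $\min(k,2)=\min(k',2)$ is known to the control. The result is a real-time DOCA of computably bounded size. ∎

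**Example 18** Let $G$ be a stack uniform simple deterministic grammar [1], so that every rule $A\to a\alpha$ has $|\alpha|=n_a$. Assume that $G$ has no useless nonterminals and that no two nonterminals generate the same language.

Give the letter $a$ the weight $n_a-1$. A word derived from one nonterminal has weight $-1$, and its proper prefixes have nonnegative weight. So the weights determine how a word of $L(A_1\cdots A_m)$ splits among the $A_i$. Hence this language determines the sequence $A_1\cdots A_m$, and the nonempty residuals correspond one-to-one to the reachable stacks.

By Theorem 15, $L(G)$ is a deterministic one-counter language exactly when there are $O(n)$ reachable stacks of height at most $n$. Example 9 shows that this simple criterion fails without stack uniformity.

**Example 19** Theorem 15 needs determinism. Let $L$ consist of the words over $\{a,b\}$ that are not prefixes of $aba^2ba^3b\cdots$. It is context-free, since a pushdown automaton can guess an incorrect block. It satisfies $\mathrm{res}_L(n)\le n+2$. Its complement is not context-free, so no DOCA accepts it.

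## 6. Conclusions

Our results are as follows.

- A deterministic context-free language is a deterministic one-counter language exactly when $\mathrm{res}_L(n)=O(n)$. Otherwise $\mathrm{res}_L(n)/n$ tends to infinity.
- This property is decidable from any DPDA for the language, and an equivalent DOCA can be constructed when it exists.
- Acceptance by a real-time DOCA, with acceptance by final state, is decidable as well.

The computable bound that we obtain on the size of the DOCA is very large. The optimal bound and the complexity of the two decision problems remain open.

## References

1) Y. Tajima, "Teachability on a subclass of simple deterministic languages", IPSJ SIG Technical Report, vol.2012-AL-139, no.8, 2012.
2) L. G. Valiant and M. S. Paterson, "Deterministic one-counter automata", Journal of Computer and System Sciences, vol.10, pp.340–350, 1975.
3) P. Berman and R. Roos, "Learning one-counter languages in polynomial time", Proc. of FOCS 1987, pp.61–67, 1987.
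4) V. Bruyère, G. A. Pérez and G. Staquet, "Learning realtime one-counter automata", LNCS 13243 (Proc. of TACAS 2022), pp.244–262, 2022.
5) P. Mathew, V. Penelle and A. V. Sreejith, "Learning deterministic one-counter automata in polynomial time", Proc. of LICS 2025, 2025.
6) L. G. Valiant, "Decision procedures for families of deterministic pushdown automata", Ph.D. thesis, University of Warwick, 1973.
7) R. E. Stearns, "A regularity test for pushdown machines", Information and Control, vol.11, pp.323–340, 1967.
8) L. G. Valiant, "Regularity and related problems for deterministic pushdown automata", Journal of the ACM, vol.22, pp.1–10, 1975.
9) M. Oyamaguchi, Y. Inagaki and N. Honda, "A real-time strictness test for deterministic pushdown automata", Information and Control, vol.47, 1980.
10) V. Bárány, C. Löding and O. Serre, "Regularity problems for visibly pushdown languages", LNCS 3884 (Proc. of STACS 2006), pp.420–431, 2006.
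11) G. Sénizergues, "L(A)=L(B)? Decidability results from complete formal systems", Theoretical Computer Science, vol.251, pp.1–166, 2001.
12) P. Jančar and J. Šíma, "The simplest non-regular deterministic context-free language", Proc. of MFCS 2021; arXiv:2102.10416.
13) S. Böhm, S. Göller and P. Jančar, "Equivalence of deterministic one-counter automata is NL-complete", Proc. of STOC 2013, pp.131–140, 2013.
14) T. Harju and J. Karhumäki, "The equivalence problem of multitape finite automata", Theoretical Computer Science, vol.78, pp.347–355, 1991.
15) G. Jacob, "Un théorème de factorisation des produits d'endomorphismes de $K^N$", Journal of Algebra, vol.63, pp.389–412, 1980.
16) I. Simon, "Factorization forests of finite height", Theoretical Computer Science, vol.72, pp.65–94, 1990.
17) B. H. Neumann, "On ordered division rings", Transactions of the American Mathematical Society, vol.66, pp.202–252, 1949.
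18) C. Stirling, "Decidability of DPDA equivalence", Theoretical Computer Science, vol.255, pp.1–31, 2001.
19) J. R. Büchi, "Regular canonical systems", Archiv für mathematische Logik und Grundlagenforschung, vol.6, pp.91–111, 1964.
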